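# The count of permutation saddles is tight: teacher–student landscapes shaped like a permutohedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brea, Simsek, Illing and Gerstner bounded the number of critical points of a neural network from below by counting permutation points, at which hidden neurons coincide. We show that their count can be essentially complete. For every $n$ we give an explicit family of teachers with $n$ parallel neurons, and we determine all critical network functions of an unconstrained student. The family includes erf networks with Gaussian inputs of any dimension. At each width up to $n$ there is exactly one irreducible critical point, up to symmetry. The permutation points of order $K$ therefore correspond to the $K$-dimensional faces of the permutohedron, and each has exactly $K$ negative Hessian eigenvalues. The counts of Brea et al. for $K\le3$ are attained exactly, and their general bound is attained within a factor $1+o(1)$ for $K=o(\sqrt n)$. No path between permuted global minima stays below the first-order permutation saddles. For Gaussian inputs our conditions on the teacher do not depend on $n$, and for the exponential activation the constant in the condition is optimal.

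## 1 Introduction

A hidden layer of $n$ neurons can be relabeled in $n!$ ways, so a global minimum with distinct neurons has $n!-1$ partners. Brea et al. [1] studied the further critical points that come with this symmetry. Copying neurons of a local minimum of width $n-K$ gives a *permutation point of order $K$*. They counted at least $2^{-K}\binom{n-K}{K}$ such points per global minimum.

This count uses a single local minimum of each narrower network. Narrow networks often have many local minima, and saddles need not have repeated neurons. One might therefore expect a much larger lower bound to hold in general.

We show that it does not. This requires an upper bound on the critical points at every width, including those with negative output weights or with neurons far from the teacher. We prove that, for our teachers, every irreducible critical point is a generalized Gauss quadrature rule and a nondegenerate local minimum. A degree argument then leaves room for only one at each width.

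Our contributions are:
(i) a classification of all critical network functions, for teachers of arbitrary width;
(ii) the exact number and Hessian signature of the permutation points;
(iii) the exact barrier between permuted global minima;
(iv) the optimal threshold for this behavior with the exponential activation.

## 2 Related Work

**Critical points induced by symmetry.** Fukumizu and Amari [2] showed that duplicating a neuron preserves criticality. The stability of the resulting plateaus is studied in [3, 4]. Şimşek et al. [5] refined the count of [1]: one irreducible critical point of width $r$ generates one critical subspace of width $n$ for each surjection $\{1,\dots,n\}\to\{1,\dots,r\}$. These results do not bound the number of irreducible critical points.

**Completely described landscapes.** All critical points are known for shallow linear networks [6], for ReLU and cubic networks with affine targets [7, 8], and for two ReLU neurons [9]. One-neuron students of orthonormal teachers are treated in [10]. We know of no earlier classification for a smooth non-polynomial activation in which both teacher and student have arbitrary width.

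**Uniqueness in nonlinear approximation.** The link between critical points, total positivity and Gauss quadrature is classical [11, 12]. Deducing uniqueness from nondegeneracy by a degree argument is also a known strategy. Barrow et al. [13] used it for splines with free knots. The closest precedent is the theorem of Baratchart and Wielonsky [14] on rational approximation, which in our terms concerns the kernel $1/(1-sv)$. Our fixed-point map is an analogue of the iteration in [15].

We follow this strategy. For the kernel $1/(1-sv)$, the tangent space of the model is a weighted space of polynomials. Our kernels lack this structure, and the main new steps are two curvature estimates that do without it (Appendices C and D).

## 3 Preliminaries

A student of width $r$ is $f(x;\theta)=\sum_{i=1}^r a_i\,g(w_i\cdot x)$, with all $a_i\in\mathbb R$ and $w_i\in\mathbb R^{n_0}$ free. The teacher is
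$$f^*(x)=\sum_{j=1}^n a_j^*\,g(t_j\,e\cdot x),\qquad a_j^*>0,\quad t_1<\dots<t_n,\quad |e|=1,\quad n\ge2 .$$
The loss is $L(\theta)=\frac12\mathbb E\,(f-f^*)^2$. We consider three settings, each with arbitrary positive $a_j^*$.

- **(S)** $g(z)=\operatorname{erf}(z/\sqrt2)$, $x\sim N(0,I)$, $t_1>0$, and $1+t_n^2<(2+\sqrt3)(1+t_1^2)$. This holds, for example, whenever all $t_j\in(0,1.6]$.
- **(E)** $g=\exp$, $x\sim N(0,I)$, and $t_n-t_1<2$.
- **(F)** $g=\exp$, $n_0=1$, $e=1$, and $\mathbb E$ averages over any $P\ge2n+2$ distinct inputs. Students have an output bias and width at most $n$. All $t_j$ lie in $[t,t+\varepsilon]$, where $t>0$ is arbitrary and $\varepsilon>0$ is small enough in terms of $t$, $n$ and the inputs.

A hidden bias in an exponential neuron only rescales its output weight, so we omit it. Setting (F) is thus an instance of the model of [1], with finite data and all biases. In (S) we identify a neuron $(a,w)$ with $(-a,-w)$.

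A network is *irreducible* if its output weights are nonzero and its input weights are distinct, and in (S) and (F) also nonzero. To form a *permutation point of order $K$*, take an irreducible local minimum of width $n-K$. Assign the $n$ neurons surjectively to its neurons, and share each output weight equally among the copies.

**Kernel coordinates.** In (S) and (E), a neuron can be written $c\,\Phi_u$ with $\mathbb E\,\Phi_u\Phi_{u'}=k(u\cdot u')$.

- In (S), $c=a$, $u=w/\sqrt{1+|w|^2}$ and $k=\frac2\pi\arcsin$ [16].
- In (E), $c=ae^{|w|^2/2}$, $u=w$ and $k=\exp$.

A network is *aligned* if every $w_i$ is a multiple of $e$. We describe its neurons by a *node* $s\in I$ and a *mass*:

| | node | mass | $I$ | kernel $\kappa(s,v)$ |
|---|---|---|---|---|
| (S) | $u=\sqrt s\,e$ | $c\sqrt s$ | $(0,1)$ | $\sum_{l\ge0}\gamma_l(sv)^l$ |
| (E) | $u=se$ | $c$ | $\mathbb R$ | $e^{sv}$ |
| (F) | $w=s$ | $as$ | $\mathbb R$ | $\operatorname{Cov}(e^{sx},e^{vx})/(sv)$ |

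Here $\gamma_l=\frac2\pi\binom{2l}{l}4^{-l}/(2l+1)$ is positive and decreasing. In (F) we replace the output bias by the coordinate $\mathbb E(f-f^*)$. It adds a separate square to the loss, so we set it to zero.

An aligned student is now a signed measure $\mu=\sum_i\mu_i\delta_{s_i}$. The teacher is a positive measure $\nu$ with $n$ atoms, whose extreme nodes we call $\alpha<\beta$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and let $\kappa_s,\kappa_s'\in\mathcal H$ represent $h\mapsto h(s)$ and $h\mapsto h'(s)$. With $\phi=\int\kappa_v\,d(\nu-\mu)(v)$ we have
$$L=\tfrac12\|\phi\|^2,\qquad \langle h,\phi\rangle=\int h\,d(\nu-\mu),\qquad \partial_{\mu_i}L=-\phi(s_i),\qquad \partial_{s_i}L=-\mu_i\phi'(s_i).\tag{1}$$
If $\phi(s_i)=\phi'(s_i)=0$ for all $i$, the Hessian in the direction $(\dot\mu,\dot s)$ is
$$\|\dot f\|^2-Q,\qquad \dot f=\sum_i\big(\dot\mu_i\kappa_{s_i}+\mu_i\dot s_i\kappa'_{s_i}\big),\qquad Q=\sum_i\mu_i\phi''(s_i)\dot s_i^2 .\tag{2}$$

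## 4 Main results

Unless stated otherwise, the results hold in all three settings.

### 4.1 Characterization of all critical points

**Theorem 1.** *For each $1\le r\le n$ there is exactly one irreducible critical point of width $r$, up to permutation. Its Hessian is positive definite. There is none of width $r>n$.*

*Let $f_r$ be the function it computes, and let $f_0=0$, or $f_0=\mathbb Ef^*$ in (F). Then every critical point of every student computes one of $f_0,f_1,\dots,f_n=f^*$.*

The proof uses three lemmas, which are proved in the appendices.

**Lemma 1.** *In (S) and (E):*

1. *Projecting all $u_i$ onto $\mathbb Re$, with the $c_i$ fixed, does not increase $L$.*
2. *Every irreducible critical point is aligned.*
3. *At an aligned point with nodes in $I$, the Hessian is the direct sum of an aligned block and a block for the directions $\dot u_i\perp e$. The second block is positive semidefinite. Its kernel is given by $\sum_{i:\,s_i=s}c_i\dot u_i=0$ for every node $s$.*

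**Lemma 2.** *At an aligned irreducible critical point of width $r\ge0$ with $\mu\ne\nu$, we have $r<n$, all masses are positive, and all nodes lie in $(\alpha,\beta)$. Moreover, $\phi(s)/\prod_i(s-s_i)^2$ is positive on $I$. In particular, $\phi''(s_i)>0$.*

**Lemma 3.** *At such a point the form (2) is positive definite.*

**Proof of Theorem 1.** Take any critical point. Merge neurons with equal input weights and delete those with total output weight zero. In (S) and (F), also delete neurons with $w=0$, adjusting the output bias in (F). Each remaining neuron had a copy with nonzero output weight, so the residual is orthogonal to its feature and to the derivatives of that feature. The result is an irreducible critical point with the same function. It remains to classify these.

By Lemmas 1 and 2, the only one with $r\ge n$ is the teacher. There $\phi=0$, and the Hessian is positive definite by Lemma 1 and the independence of the $\kappa_{s_i},\kappa'_{s_i}$ (Appendix A).

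Now let $1\le r<n$ and $\Sigma=\{\alpha\le s_1\le\dots\le s_r\le\beta\}$. For $\mathbf s\in\Sigma$, let $V_{\mathbf s}$ be spanned by the successive divided differences of $s\mapsto\kappa_s$ at $s_1,s_1,\dots,s_r,s_r$. For distinct nodes this is the span of the $\kappa_{s_i}$ and $\kappa'_{s_i}$. By Appendix A, it is a Chebyshev space of dimension $2r$: its nonzero elements have at most $2r-1$ zeros, even with multiplicity.

We use the theorem on generalized Gauss quadrature [11, Ch. II]. *Given a Chebyshev space of dimension $2r$ on $[\alpha,\beta]$ and a positive measure with more than $r$ atoms, exactly one positive measure with $r$ atoms agrees with it on that space. These $r$ atoms lie in $(\alpha,\beta)$.*

Apply this to $V_{\mathbf s}$ and $\nu$, and let $\Gamma(\mathbf s)$ list the resulting nodes in increasing order. By the zero bound, the quadrature equations have a nonsingular Jacobian in the masses and nodes. So $\Gamma$ is a continuous map from $\Sigma$ into its interior, and it is smooth in the interior. By (1) and Lemma 2, its fixed points correspond exactly to the ordered irreducible critical points.

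At a fixed point, differentiate the quadrature equations in a direction $\dot s$. Let $\dot v=D\Gamma\,\dot s$ and $\dot\mu$ be the induced changes of nodes and masses. Then $\dot f=\sum_i(\dot\mu_i\kappa_{s_i}+\mu_i\dot v_i\kappa'_{s_i})$ satisfies
$$\dot f(s_i)=0,\qquad \dot f'(s_i)=\phi''(s_i)\dot s_i .$$
Suppose that $\dot v=\lambda\dot s\neq0$ with $\lambda\ge1$. Then
$$\|\dot f\|^2=\sum_i\mu_i\dot v_i\dot f'(s_i)=\lambda^{-1}\sum_i\mu_i\phi''(s_i)\dot v_i^2,$$
which contradicts Lemma 3 in the direction $(\dot\mu,\dot v)$. So $D\Gamma$ has no real eigenvalue $\lambda\ge1$, and $\det(\mathrm{Id}-D\Gamma)>0$ at every fixed point.

A linear homotopy from $\Gamma$ to an interior constant shows that $\mathrm{Id}-\Gamma$ has Brouwer degree $1$. Each fixed point contributes $+1$, so there is exactly one. Its full Hessian is positive definite by Lemmas 1 and 3. (q.e.d.)

Every critical point of width $n$ that computes $f_r$, with $1\le r<n$, lies in the equal-loss valley of a permutation point. To reach that point, shrink the output weights of the deleted neurons to zero, move these neurons onto a remaining one, and equalize the output weights of the copies.

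### 4.2 Counting permutation points

As in [1], let $T(K,n)$ be the number of permutation points of order $K$ divided by the number $n!$ of global minima. We count all permutation points of the landscape, whichever narrower minimum they come from.

**Theorem 2.** *Let $1\le K<n$.*

*(i) The permutation points of order $K$ correspond bijectively to the ordered partitions of $\{1,\dots,n\}$ into $n-K$ blocks. Hence*
$$2^{-K}\binom{n-K}{K}\;\le\;T(K,n)=[z^K]\Big(\frac{e^z-1}{z}\Big)^{n-K}\;\le\;2^{-K}\binom{n-1}{K}.$$

*(ii) At each of them the Hessian has exactly $K$ negative eigenvalues and exactly $Kn_0$ zero eigenvalues.*

**Proof.** (i) By Theorem 1, every such point comes from $f_{n-K}$. The $b$-th block consists of the neurons placed at its $b$-th smallest node. There are $n!\,[z^n](e^z-1)^{n-K}$ ordered partitions. The coefficients of $(e^z-1)/z$ lie between those of $1+z/2$ and $(1-z/2)^{-1}$, which gives the two bounds.

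(ii) Let block $b$ have $m_b$ neurons, total mass $\mu_b$ and node $s_b$. Let $\bar s_b$ be the mean of the $\dot s_i$ over the block. In (2), $\dot f$ depends only on these means and on the block sums of $\dot\mu$. Block $b$ contributes to $Q$ the amount
$$\mu_b\phi''(s_b)\Big(\bar s_b^{\,2}+\frac1{m_b}\sum_{i\in b}(\dot s_i-\bar s_b)^2\Big).$$
So (2) is a direct sum of three forms. The first is the positive definite form of Lemma 3 at width $n-K$. The second is negative definite on the $K$ relative displacements. The third is zero on the $K$ redistributions of mass. By Lemma 1, the directions orthogonal to $e$ add $K(n_0-1)$ zero eigenvalues and no negative ones. (q.e.d.)

For $K=1,2,3$, part (i) gives exactly the values in [1, Proposition 1]. For $2K\le n$, the ratio between our upper bound and their lower bound is at most
$$\exp\!\Big(\frac{K(K-1)}{n-2K+1}\Big),$$
which tends to $1$ when $K=o(\sqrt n)$. All orders together contain at most $(3/2)^{n-1}n!=(n!)^{1+o(1)}$ points. For $n_0=1$, part (ii) shows that the $K$ flat directions found in [1] for scalar output are the only ones.

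### 4.3 Paths between permutation points

Ordered partitions $\pi$ into $n-K$ blocks index the $K$-dimensional faces of the permutohedron. The facets of a face arise by splitting one block into two consecutive blocks. Write $\theta_\pi$ for the corresponding permutation point, or global minimum if $K=0$. Write $E_r$ for the loss of $f_r$.

**Theorem 3.** *We have $E_0>E_1>\dots>E_n=0$.*

*(i) If $\pi'$ is a facet of $\pi$, there is a path from $\theta_\pi$ to $\theta_{\pi'}$ on which $\theta_\pi$ is the unique highest point.*

*(ii) For any two distinct global minima of width $n$, the smallest possible maximum of $L$ along a connecting path is $E_{n-1}$, the loss at the first-order permutation points.*

**Proof.** Fix a compact interval $J\subset I$ whose interior contains $[\alpha,\beta]$. In (F), take $J\subset(0,\infty)$. For $r\le n$, let $X_r$ be the convex set of aligned networks with masses $\mu_i\ge0$ and nodes $s_1\le\dots\le s_r$ in $J$. Since $\kappa$ has a positive minimum on $J^2$, the sublevel sets of $L$ in $X_r$ are compact.

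We first show that a local minimizer on $X_r$ with positive masses and distinct nodes is a critical point. Suppose that $b\ge1$ of its nodes are endpoints of $J$. By (1), $\phi$ has at least $2r-b$ zeros with multiplicity, while $\nu-\mu$ has at most $2r-b$ sign changes. The atom at an occupied endpoint is negative. By Lemma 4 in Appendix A, the zero there is simple and $\phi$ is negative just outside $J$. So by (1), moving this node inward lowers $L$, a contradiction.

A global minimizer on $X_r$ therefore reduces to some $f_{r'}$ with $r'\le r$. If $r'<r$, Lemma 2 gives a point of $J$ where $\phi>0$, and adding a small mass there lowers $L$. Thus $\min_{X_r}L=E_r<E_{r-1}$, for every choice of $J$.

(i) Let $\pi'$ have $r$ blocks, and put $O_r=X_r\cap\{L<E_{r-1}\}$. All points of $O_r$ have positive masses and distinct nodes. By compactness of the sublevel sets, $L$ attains a minimum on each path component of $O_r$. This minimum is a critical point, so $O_r$ is path connected by Theorem 1.

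Starting from $\theta_\pi$, move the two parts of the split block apart in the order given by $\pi'$, keeping their center of mass fixed. In (2) this gives $\dot f=0$ and $Q>0$, so the path enters $O_r$ at once. Continue inside $O_r$ to $\theta_{\pi'}$.

(ii) The edge graph of the permutohedron is connected, so (i) gives a path of height $E_{n-1}$. Conversely, by Lemma 1 we may take any connecting path to be aligned. It starts with positive output weights and distinct input weights, which are also nonzero in (S) and (F). It cannot reach another ordering while these conditions hold. At the first time one of them fails, the network reduces to at most $n-1$ neurons of nonnegative mass. Its loss is then at least $E_{n-1}$. (q.e.d.)

### 4.4 Sharpness and stability

**Proposition 1.** *For every $n\ge2$, the constant $2$ in (E) cannot be increased.*

**Proof.** Put unit teacher masses at $\pm R$, with $R>1$. After optimizing its mass, a single neuron at node $s$ has loss $\text{const}-2\cosh^2(Rs)e^{-s^2}$. This has a strict local maximum at $0$ and a lower minimum on each half-line. Two minima remain after $n-2$ sufficiently small teacher masses are inserted in $(-R,R)$. By Lemma 1(1), whose proof uses no condition on the $t_j$, they are local minima in every input dimension. So there are at least two permutation points of order $n-1$, instead of one. (q.e.d.)

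Part of the classification extends to teachers whose weights are not parallel.

**Proposition 2.** *Fix a teacher in (E), a width $r\le n$, and an open ball about the origin that contains the parameters of $f_r$. For every sufficiently close teacher of width $n$, the ball contains exactly one irreducible local minimum with positive output weights, up to permutation.*

**Proof.** By the implicit function theorem, the nondegenerate minimum $f_r$ persists and is locally unique. Suppose that other such minima exist along a sequence of teachers converging to the given one. A subsequence converges to a critical point, which is reducible by local uniqueness. It computes some $f_{r'}$ with $r'<r$.

At the limit, $\mathbb E(f^*-f)\Phi_u=\phi(u\cdot e)$. So every $s_i=u_i\cdot e$ is a zero of $\phi$, and $\phi''(s_i)>0$ by Lemma 2. If some $c_i\to0$, the second derivative of $L$ in $u_i\cdot e$ is $c_i(-\phi''(s_i)+o(1))<0$ along the sequence. Otherwise two neurons of positive mass coincide in the limit. Moving them apart along $e$ with fixed center of mass gives negative curvature, which persists along the sequence. Both cases contradict local minimality. (q.e.d.)

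## 5 Discussion

In these landscapes, the permutation points of [1] and their valleys account for every critical point, apart from the global minima and those that compute the trivial function $f_0$. No lower bound on the number of permutation points that holds for all networks can therefore exceed the count in Theorem 2. A larger bound needs further assumptions on the teacher, the activation or the depth.

Our examples have one hidden layer and parallel teacher weights. For scalar inputs, the admissible teachers include an open set. In higher dimension, Proposition 2 covers nearby teachers only for bounded students with positive output weights. We do not settle tightness for deeper networks or for tanh and ReLU, and we do not claim that the constant $2+\sqrt3$ is optimal. The classification concerns finite parameters, so it does not exclude the channels to infinity described in [17].

## A Total positivity and proof of Lemma 2

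Let $\Delta(\mathbf s)=\prod_{i<j}(s_j-s_i)$ and
$$\tau_N(\mathbf s;\mathbf v)=\frac{\det[\kappa(s_i,v_j)]_{i,j\le N}}{\Delta(\mathbf s)\Delta(\mathbf v)} .$$
This is a determinant of divided differences, so it extends analytically to repeated arguments. It is symmetric in $\mathbf s$ and in $\mathbf v$. We claim that $\tau_N>0$, for all $N$ in (S) and (E) and for $N\le2n+1$ in (F).

**(S)** By Cauchy–Binet, $\tau_N$ is a positive combination of products of Schur polynomials, and one of the terms is constant.

**(E)** Let $s_1<\dots<s_N$. A Gelfand–Tsetlin pattern is a real array $y_i^{(l)}$, $1\le i\le l\le N$, with $y^{(N)}=\mathbf s$ and $y_i^{(l+1)}\le y_i^{(l)}\le y_{i+1}^{(l+1)}$. Let $S_l$ be the sum of row $l$, with $S_0=0$. The following identity is classical:
$$\frac{\det[e^{s_iv_j}]}{\Delta(\mathbf v)}=\int_{\text{patterns}}\exp\Big(\sum_{l=1}^Nv_l(S_l-S_{l-1})\Big)\,dy.\tag{3}$$
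It follows by induction: factor $e^{s_iv_N}$ out of row $i$, subtract consecutive rows, and write the differences as integrals. The patterns have volume $\Delta(\mathbf s)/\prod_{l<N}l!$. So $\tau_N$ is a fixed positive multiple of an average of exponentials, and it stays positive when arguments merge.

**(F)** Let $\tau^0$ belong to the kernel $\mathbb E\,e^{sx}e^{vx}$. Cauchy–Binet and case (E) give $\tau^0_N>0$ for $N\le P$. Taking a Schur complement gives $\tau_N(\mathbf s;\mathbf v)=\tau^0_{N+1}(0,\mathbf s;0,\mathbf v)$.

Positivity of $\tau_N$ gives the linear independence and the zero bounds used in Section 4. It also gives the classical rule of signs [11], whose proof we include.

**Lemma 4.** *Let $\eta\ne0$ be a finitely supported signed measure on $I$ with $p$ sign changes, where $p\le2n$ in (F). Then $\psi=\int\kappa_v\,d\eta(v)$ has at most $p$ zeros with multiplicity. If it has $p$ zeros $z_1,\dots,z_p$, then $\psi(s)/\prod_i(s-z_i)$ has the sign of the rightmost atom throughout $I$.*

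**Proof.** Group consecutive atoms of equal sign to write $\psi=\pm\sum_{l=0}^p(-1)^{p-l}\psi_l$. Each $\psi_l$ is a positive combination of the $\kappa_v$ in one group, and the overall sign is that of the rightmost atom. By multilinearity, $\det[\psi_l(y_i)]/\Delta(\mathbf y)>0$, also for repeated $y_i$. The same holds for the subfamily $\psi_0,\dots,\psi_{p-1}$.

Hence no nontrivial combination has $p+1$ zeros, and the combinations vanishing at $\mathbf z$ form a line. This line is spanned by the determinant with $\mathbf y=(\mathbf z,s)$, divided by $\Delta(\mathbf z)$. That function has a positive coefficient on $\psi_p$, and it equals $\prod_i(s-z_i)$ times a positive function. (q.e.d.)

**Proof of Lemma 2.** The measure $\nu-\mu$ can be negative only at the $r$ student nodes, so it has at most $2r$ sign changes. By (1), $\phi$ has $r$ double zeros. Lemma 4 forces exactly $2r$ sign changes. So every student node carries a negative atom, and these atoms are separated and flanked by at least $r+1$ teacher atoms. This gives the claims on $r$, the masses and the nodes. The rightmost atom is positive, which gives the claim on $\phi$. (q.e.d.)

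## B Proof of Lemma 1

Write $u_i=p_ie+q_i$ with $q_i\perp e$, and let $f^\lambda$ be the network with each $q_i$ replaced by $\lambda q_i$. Then $\mathbb Ef^\lambda f^*$ does not depend on $\lambda$, and
$$\mathbb E(f^\lambda)^2=\sum_{l\ge0}N_l\lambda^{2l},\qquad N_l=\frac1{l!}\sum_{i,j}c_ic_j\,k^{(l)}(p_ip_j)\,(q_i\cdot q_j)^l .$$
The series converges on a neighborhood of $[0,1]$. The Taylor coefficients of $k$ are nonnegative, so $N_l\ge0$ by the Schur product theorem. This proves part 1.

At a critical point the derivative at $\lambda=1$ vanishes, so $N_l=0$ for $l\ge1$. Since $\mathbb Ef^1f^0=N_0$, it follows that $f^1=f^0$. The features of an irreducible network are linearly independent: restrict them to a generic line through the origin and use $\tau_N>0$. Applied to $f^1-f^0$ after merging equal features, this shows that an irreducible $f^1$ has all $q_i=0$. This proves part 2.

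Finally, $L$ is invariant under $(q_i)\mapsto(-q_i)$, so there are no mixed second derivatives at an aligned point. The block for the directions orthogonal to $e$ is $\sum_{i,j}c_ic_j\,k'(p_ip_j)\,\dot q_i\cdot\dot q_j$. Here $k'(p_ip_j)$ equals $e^{s_is_j}$ or $\frac2\pi(1-s_is_j)^{-1/2}$. Both are power series in $s_is_j$ with positive coefficients, so they give positive definite matrices on distinct nodes. This proves part 3. (q.e.d.)

## C Proof of Lemma 3 in setting (S)

We begin with a reduction that holds in all three settings. If $\dot s=0$ and $\dot\mu\neq0$, then (2) is positive by linear independence. If $\dot s\ne0$, then $Q>0$, and it suffices to find $h\in\mathcal H$ with
$$h(s_i)=0,\qquad h'(s_i)=\phi''(s_i)\dot s_i,\qquad \|h\|^2<Q.\tag{4}$$
Indeed, $\langle h,\dot f\rangle=Q$, so $\|\dot f\|^2\ge Q^2/\|h\|^2>Q$.

In (S) we build $h$ from the residual itself. Put
$$m(s)=\sum_i\frac{\dot s_i}{s-s_i},\qquad m_+(s)=\sum_i\frac{|\dot s_i|}{s-s_i},\qquad h=2m\phi .$$
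Since $\phi$ has double zeros at the nodes, $h$ satisfies the interpolation conditions in (4). It remains to bound its norm.

**Step 1: passing to the unit circle.** After complexification, $\mathcal H$ consists of the series $\psi=\sum_l\psi_ls^l$ with $\|\psi\|^2=\sum_l|\psi_l|^2/\gamma_l<\infty$. Because $\gamma_l$ decreases, the backward shift $B\psi=(\psi-\psi(0))/s$ is a contraction. For $|\sigma|<1$,
$$B(1-\sigma B)^{-1}\psi=\frac{\psi-\psi(\sigma)}{s-\sigma}.$$
Let $\rho$ be a rational function that is bounded at infinity and has poles only at the nodes, of order at most two. Then $\tilde\rho(\zeta)=\rho(1/\zeta)$ is holomorphic near the closed unit disc. Partial fractions give $\rho\phi=\tilde\rho(B)\phi\in\mathcal H$.

By Sz.-Nagy's dilation theorem [18], there is a unitary $U$ on a larger Hilbert space such that $B^l$ is the compression of $U^l$ to $\mathcal H$ for all $l\ge0$. Let $\omega$ be the spectral measure of $U^{-1}$ at the vector $\phi$. It is a positive measure on the unit circle, and for every such $\rho$,
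$$\langle\rho\phi,\phi\rangle=\int\rho\,d\omega,\qquad \|\rho\phi\|^2\le\int|\rho|^2\,d\omega.\tag{5}$$

**Step 2: positivity of the teacher.** Take $\rho=(s-\alpha)(s-\beta)m_+^2$. By Lemma 2, $\rho\phi\le0$ on $[\alpha,\beta]$. So (1) gives
$$\langle\rho\phi,\phi\rangle\le-\int\rho\phi\,d\mu=\frac12\sum_i\mu_i(s_i-\alpha)(\beta-s_i)\phi''(s_i)\dot s_i^2\le\frac{(\beta-\alpha)^2}{8}\,Q.\tag{6}$$

**Step 3: a pointwise bound.** Fix $|z|=1$, and let $\delta$ be the angle between $z-\alpha$ and $z-\beta$. Then
$$|z-\alpha|\,|z-\beta|\cos\delta=1+\alpha\beta-(\alpha+\beta)\operatorname{Re}z\ge(1-\alpha)(1-\beta)>0 .$$
All the numbers $1/(z-s_i)$ lie in the convex cone spanned by $1/(z-\alpha)$ and $1/(z-\beta)$, which has opening angle $\delta<\pi/2$. Their pairwise real inner products are therefore positive, so $|m(z)|\le|m_+(z)|$.

The number $m_+(z)$ lies in the same cone. Hence the arguments of $(z-\alpha)m_+(z)$ and $(z-\beta)m_+(z)$ lie on opposite sides of zero and have modulus at most $\delta$. It follows that $|\arg\rho(z)|\le\delta$, and
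$$\operatorname{Re}\rho(z)\ge(1-\alpha)(1-\beta)\,|m(z)|^2.\tag{7}$$

Combining (5), (6) and (7) gives
$$\|h\|^2\le\frac{4\,\langle\rho\phi,\phi\rangle}{(1-\alpha)(1-\beta)}\le\frac{(q-1)^2}{2q}\,Q,\qquad q=\frac{1-\alpha}{1-\beta}=\frac{1+t_n^2}{1+t_1^2}.$$
For $1<q<2+\sqrt3$ the last factor is less than $1$, which proves (4). (q.e.d.)

## D Proof of Lemma 3 in settings (E) and (F)

Put $R=(\beta-\alpha)/2$. Suppose that $A,C\ge0$ satisfy, whenever all arguments lie in $[\alpha,\beta]$,
$$\partial_{v_1}\partial_{v_2}\log\tau_{2r}\le A,\qquad \partial_{v_1}\sum_{i=1}^{2r}\partial_{s_i}\log\tau_{2r}\le C.\tag{8}$$
We show that (4) can be met if $CR^2e^{AR^2}<1$, and then find $A$ and $C$.

**Step 1: a positive matrix.** Order the nodes. Let $\ell_j\in V_{\mathbf s}$ satisfy $\ell_j(s_i)=0$ and $\ell_j'(s_i)=\delta_{ij}$. Then $G_{ij}=\langle\ell_i,\ell_j\rangle$ is the coefficient of $\kappa'_{s_i}$ in $\ell_j$. It is the $(2i,2j)$ entry of the inverse Gram matrix of $\kappa_{s_1},\kappa'_{s_1},\dots,\kappa_{s_r},\kappa'_{s_r}$. By Cramer's rule it is a positive multiple of a ratio $\tau_{2r-1}/\tau_{2r}$, so $G_{ij}>0$.

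The matrix $M_{ji}=G_{ji}\phi''(s_i)/\mu_j$ has positive entries, and it is self-adjoint for the inner product defined by $Q$. The function $h=\sum_i\phi''(s_i)\dot s_i\ell_i$ meets the interpolation conditions in (4), and
$$\|h\|^2=\sum_j\mu_j\phi''(s_j)\dot s_j(M\dot s)_j\le Q\,\max_j\sum_iM_{ji}.$$
So it suffices to bound the row sums of $M$.

**Step 2: a row sum as an integral.** Fix $j$, and put $\sigma=s_j$ and $\Omega(v)=\prod_{i\ne j}(v-s_i)^2$. Let $\tau(y,v)$ denote $\tau_{2r}$ with the following arguments. The first list contains every node twice. The second contains every node other than $\sigma$ twice, followed by $y$ and $v$. Expanding the determinant along its last column shows that
$$p_y(v)=\Omega(v)(v-y)\tau(y,v)\in V_{\mathbf s},\qquad \ell_j=\frac{p_\sigma}{\Omega(\sigma)\tau(\sigma,\sigma)} .$$
In particular, $(v-\sigma)\ell_j(v)\ge0$.

Define $\ell_j^\xi$ by the same formula, with every entry of the first list shifted by $\xi$. It is a combination of the $\kappa_{s_i+\xi}$ and $\kappa'_{s_i+\xi}$, and it still vanishes at all $s_i$. So $\int\ell_j^\xi\,d\nu=\langle\ell_j^\xi,\phi\rangle$. Since $\phi(s_i)=\phi'(s_i)=0$, the derivative of this quantity at $\xi=0$ is $\sum_iG_{ji}\phi''(s_i)$.

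On the other hand, (8) gives, at $\xi=0$,
$$\partial_\xi\ell_j^\xi(v)=\ell_j(v)\,\partial_\xi\log\frac{\tau(\sigma,v)}{\tau(\sigma,\sigma)}\le C(v-\sigma)\ell_j(v).$$
As $\int\ell_j\,d\nu=0$, we obtain
$$\mu_j\sum_iM_{ji}\le C\int v\,\ell_j(v)\,d\nu(v).\tag{9}$$

**Step 3: a majorant.** Choose the constant $c$ so that $\Psi=\beta\ell_j+c\,p_\beta$ satisfies $\Psi(\alpha)=\alpha\ell_j(\alpha)$. We also have $\Psi(\beta)=\beta\ell_j(\beta)$. Solving for $c$ gives
$$0<\Psi(\sigma)=(\sigma-\alpha)(\beta-\sigma)\,\frac{\tau(\sigma,\alpha)\,\tau(\beta,\sigma)}{\tau(\sigma,\sigma)\,\tau(\beta,\alpha)}\le R^2e^{AR^2}.$$
The last inequality holds because the logarithm of the fraction is the integral of $\partial_y\partial_v\log\tau$ over $[\sigma,\beta]\times[\alpha,\sigma]$.

The ratio $\Psi/\ell_j$ extends continuously to all $v\ne\sigma$. It is injective, because each $\Psi-\lambda\ell_j$ is a nonzero element of $V_{\mathbf s}$ and so has at most one zero beyond those of $\Omega$. It tends to $+\infty$ as $v\downarrow\sigma$ and to $-\infty$ as $v\uparrow\sigma$, so it decreases on both sides of $\sigma$. It is therefore at least $\beta$ on $(\sigma,\beta]$ and at most $\alpha$ on $[\alpha,\sigma)$.

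Given the sign of $\ell_j$, this means that $v\ell_j(v)\le\Psi(v)$ on $[\alpha,\beta]$. Since $\nu$ and $\mu$ agree on $V_{\mathbf s}$,
$$\int v\,\ell_j\,d\nu\le\int\Psi\,d\nu=\int\Psi\,d\mu=\mu_j\Psi(\sigma).$$
By (9), every row sum of $M$ is at most $CR^2e^{AR^2}$.

**Step 4: the constants.** In (F), the finitely many functions $\log\tau_{2r}$ with $r<n$ are smooth and do not depend on the teacher. So (8) holds on $[t,t+1]$ with finite $A$ and $C$, and any sufficiently small $\varepsilon\le1$ works.

In (E), shifting every $s_i$ by $\xi$ multiplies $\tau_N$ by $e^{\xi\sum_lv_l}$. So we may take $C=1$.

We may also take $A=0$. For this we use the FKG inequality in the form given in [19]: *if a probability density $p$ on Euclidean space satisfies $p(y\vee y')\,p(y\wedge y')\ge p(y)\,p(y')$, then coordinatewise increasing functions have nonnegative covariance.* The normalized integrand in (3) is such a density. Indeed, the patterns are closed under coordinatewise maxima and minima, and the exponent is linear. Since $S_N$ is fixed,
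$$\partial_{v_1}\partial_{v_N}\log\tau_N=\operatorname{Cov}(S_1,\,S_N-S_{N-1})=-\operatorname{Cov}(S_1,S_{N-1})\le0 .$$
By symmetry the same holds for any two of the variables $v_l$, and by continuity it holds for repeated $s_i$.

The row sums in (E) are thus at most $R^2$, which is less than $1$ because $t_n-t_1<2$. (q.e.d.)

## References

[1] J. Brea, B. Simsek, B. Illing, W. Gerstner. Weight-space symmetry in deep networks gives rise to permutation saddles, connected by equal-loss valleys across the loss landscape. arXiv:1907.02911.

[2] K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.

[3] K. Fukumizu, S. Yamaguchi, Y. Mototake, M. Tanaka. Semi-flat minima and saddle points by embedding neural networks to overparameterization. arXiv:1906.04868.

[4] T. Ding, D. Li, R. Sun. A geometric characterization of the stationary plateau for two-layer neural networks. arXiv:2606.04327.

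[5] B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. arXiv:2105.12221.

[6] P. Baldi, K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.

[7] P. Cheridito, A. Jentzen, F. Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. arXiv:2103.10922.

[8] S. Ibragimov, I. Mukhammadiev, D. Salimova. Landscape analysis for shallow neural networks: complete classification of critical points for cubic activation and affine target functions. arXiv:2607.15173.

[9] B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.

[10] B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea. Should under-parameterized student networks copy or average teacher weights? *NeurIPS*, 2023.

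[11] S. Karlin, W. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

[12] D. Braess. *Nonlinear Approximation Theory.* Springer, 1986.

[13] D. Barrow, C. Chui, P. Smith, J. Ward. Unicity of best mean approximation by second order splines with variable knots. *Mathematics of Computation*, 1978.

[14] L. Baratchart, F. Wielonsky. Rational approximation in the real Hardy space $H_2$ and Stieltjes integrals: a uniqueness theorem. *Constructive Approximation*, 1993.

[15] S. Gugercin, A. Antoulas, C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM Journal on Matrix Analysis and Applications*, 2008.

[16] D. Saad, S. Solla. On-line learning in soft committee machines. *Physical Review E*, 1995.

[17] F. Martinelli, A. van Meegen, B. Şimşek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. arXiv:2506.14951.

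[18] B. Sz.-Nagy. Sur les contractions de l'espace de Hilbert. *Acta Scientiarum Mathematicarum*, 1953.

[19] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *Journal of Multivariate Analysis*, 1980.
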